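# SHARP VOLUME BOUNDS FOR SAMPLED DUAL GAP FUNCTIONS IN VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a variational inequality problem (VIP) with mapping $F$ on a convex body $X\subset\mathbb R^n$, replace the supremum in the dual gap function by a maximum over $N$ independent uniform points of $X$. Let $V_N$ be the expected fraction of $X$ on which this sampled function is nonpositive. For every Borel mapping $F$ that is nonzero almost everywhere, we prove that $V_N\le\frac{2^n}{N+1}[1-(1-2^{-n})^{N+1}]$. For $N\ge2$, equality holds exactly when $X$ is an ellipsoid and $F$ has, almost everywhere, the direction of the gradient of its defining quadratic. If $F$ is Lipschitz and the solution is unique, the asymptotic constant $2^n$ improves to $2^{n-1}$ under the Slater condition. On polytopes it improves to $2^k$, where $k$ is the dimension of the face exposed by the value of $F$ at the solution. These constants are attained. For strongly monotone Lipschitz gradient mappings on polytopes, under the Slater condition, $NV_N\to1$ is equivalent to weak sharpness, to the global error bound, and to linear regularity.

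**Key words:** *dual gap function, random sampling, ellipsoid, weak sharpness, linear regularity*

**Mathematics Subject Classification:** *90C33, 52A40, 60D05*

## 1 Introduction

We consider the *variational inequality problem* (VIP) of finding $x^*\in X$ with

$$\langle F(x^*),x-x^*\rangle\ge0,\quad\forall x\in X. \tag{1.1}$$

Throughout, $X\subset\mathbb R^n$ is a convex body (a compact convex set with nonempty interior), $F:X\to\mathbb R^n$ is Borel measurable, and $X^*$ is the solution set. The *dual gap function* is

$$G(x)=\sup\{\langle F(y),x-y\rangle\mid y\in X\},\qquad x\in\mathbb R^n.$$

When $F$ is continuous and pseudo-monotone, $X^*=X\cap\operatorname{lev}_{\le0}G$.

Error bounds for $G$ were related to weak sharpness by Marcotte and Zhu [9], and later in [16, 17]. Zhou, Xiu, Wu and Luo [18], building on [17], expressed the subdifferential of $G$ through the sets

$$\theta(x,\delta)=\{y\in X\mid\langle F(y),x-y\rangle\ge\delta\}.$$

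They also connected the error bound with linear regularity of the pair $\{X,\operatorname{lev}_{\le0}G\}$.

A point $y$ with $\langle F(y),x-y\rangle>0$ is a witness that $x\notin\operatorname{lev}_{\le0}G$. An error bound says that each non-solution has one strong witness. We ask *how many* witnesses there must be, that is, how small the sets $\theta(x,0)$ can be. Like linear regularity, this depends only on the direction of $F$.

The question decides how well $G$ can be tested by sampling. Let $\mu$ be the uniform probability measure on $X$, let $y_1,\dots,y_N$ be independent with law $\mu$, and put

$$G_N(x)=\max_{i\le N}\langle F(y_i),x-y_i\rangle,\qquad X_N=X\cap\operatorname{lev}_{\le0}G_N,\qquad V_N=\mathbb E\,\mu(X_N).$$

A zero of $F$ excludes no point, so for results on $V_N$ we assume

$$F(y)\ne0\quad\text{for almost every }y\in X. \tag{1.2}$$

For continuous pseudo-monotone $F$, this says that $X^*$ has empty interior.

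We show that, under (1.2) alone,

$$V_N\le\frac{2^n}{N+1}\Big[1-(1-2^{-n})^{N+1}\Big], \tag{1.3}$$

and we find all cases of equality for $N\ge2$. Among schemes that fix their test points in advance, uniform sampling is asymptotically optimal in the worst case up to a factor of two. For Lipschitz problems with a unique solution, we then show that the Slater condition and the face structure studied in [18] lower the constant $2^n$.

To our knowledge this question has not been studied. The closest results are the following.

- Cutting-plane methods [1, 10] reduce the volume much faster, but choose each test point after seeing the earlier values of $F$.
- The scenario approach [5] bounds the violation probability of an optimizer of the sampled constraints. It does not address the volume of all points satisfying them.
- Under (1.2), $X_N$ almost surely contains no sample point in its interior. The largest such convex set has measure of order $(\log N)/N$ [2, 11]. For $X_N$, inequality (1.3) removes the logarithm and gives the exact worst case for every $n$ and $N$.
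- When $F$ is the gradient of a gauge, our main inequality yields the case $p=n$ of the $L_p$ Petty projection inequality [8], in the stronger nonsymmetric form of Haberl and Schuster [6]. It thus extends that case to mappings with no potential, homogeneity or monotonicity.

The proofs use three classical ideas. The midpoint substitution appears in Stein's work on the symmetry of convex bodies [14]. The counting step is Landau's inequality for tournaments [7], in the continuous form found in [15]. The equality case follows the pattern of Segre's lemma of tangents [13] and its symmetric form in [3].

Section 2 collects definitions and preliminary lemmas. Section 3 proves the volume bounds and settles equality. Section 4 relates $V_N$ to properties of the solution, and Section 5 concludes.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, $|S|$ for Lebesgue measure, and $t_+=\max\{t,0\}$. The tangent and normal cones of $X$ are $T_X(x)$ and $N_X(x)$. Interior, relative interior and boundary are denoted by int, ri and bd.

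## 2 Preliminaries

The mapping $F$ is *pseudo-monotone* on $X$ if $\langle F(y),x-y\rangle\ge0$ implies $\langle F(x),x-y\rangle\ge0$ for $x,y\in X$. It is *strongly monotone* with modulus $\nu>0$ if $\langle F(x)-F(y),x-y\rangle\ge\nu\|x-y\|^2$ on $X$. The *Slater condition* asks that $G(x_0)<0$ for some $x_0\in\mathbb R^n$; it implies that $F$ has no zero in $X$. Put

$$\Gamma(x)=\arg\max_{y\in X}\langle F(x),x-y\rangle .$$

We need the following notions only when $X^*=\{x^*\}$.

- $X^*$ is *weakly sharp* if $-F(x^*)\in\operatorname{int}N_X(x^*)$.
- The *minimum principle sufficiency* (MPS) property holds if $\Gamma(x^*)=\{x^*\}$.
- $G$ has a *global error bound* if $G(x)\ge\alpha\|x-x^*\|$ on $X$ for some $\alpha>0$.
- The pair $\{X,\operatorname{lev}_{\le0}G\}$ is *linearly regular* over $X$ if $\operatorname{dist}(x,\operatorname{lev}_{\le0}G)\ge\beta\|x-x^*\|$ on $X$ for some $\beta>0$.

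**Lemma 2.1** ([18, Theorem 4.10]). *Let $F$ be continuous and pseudo-monotone on a polytope $X$, with $X^*=\{x^*\}$. If $G$ is differentiable at $x^*$ and the Slater condition holds, then these four properties are equivalent.*

Our main object is the Borel function

$$\omega(x):=\mu(\theta(x,0)),\qquad x\in X.$$

**Lemma 2.2.** *If (1.2) holds, then $V_N=\int_X(1-\omega)^N\,d\mu$.*

*Proof.* When $F(y)\neq0$, the set $\{x\mid\langle F(y),x-y\rangle=0\}$ is null. By Fubini's theorem, for almost every $x$ the event $\langle F(y_i),x-y_i\rangle\le0$ has probability $1-\omega(x)$. Use independence and integrate over $x$. □

The first assertion below is the continuous Landau inequality [7, 15].

**Lemma 2.3.** *Let $U\subseteq X$ and $R\subseteq U\times U$ be Borel sets such that, for all $x,x'\in U$, at least one of $(x,x')$ and $(x',x)$ lies in $R$. Put $d(x)=\mu\{x'\mid(x,x')\in R\}$. Then*

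$$\int_S d\,d\mu\ge\tfrac12\mu(S)^2\qquad\text{and}\qquad\int_U\Phi(d)\,d\mu\le\int_0^1\Phi(t)\,dt$$

*for every Borel set $S\subseteq U$ and every continuous, convex, nonincreasing function $\Phi:[0,1]\to[0,\infty)$.*

*Proof.* The set $R\cap(S\times S)$ and its mirror image have equal measure and cover $S\times S$. This gives the first inequality. For $\tau\in(0,1]$ and $S=\{d<\tau\}$, it follows that

$$\int_U(\tau-d)_+\,d\mu\le\tau\mu(S)-\tfrac12\mu(S)^2\le\tfrac12\tau^2=\int_0^1(\tau-t)_+\,dt .$$

The second inequality is also clear for $\Phi=1$. The piecewise linear interpolants of a general $\Phi$ are nonnegative combinations of $1$ and functions $(\tau-\cdot)_+$, and they converge uniformly to $\Phi$. □

## 3 Volume Bounds

We first prove the inequality and then determine its extremal problems.

### 3.1 The inequality

**Theorem 3.1.** *For every Borel mapping $F$, every Borel set $S\subseteq X$, and every $\Phi$ as in Lemma 2.3,*

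$$\int_S\omega\,d\mu\ge2^{-n-1}\mu(S)^2,\qquad\int_X\Phi(\omega)\,d\mu\le\int_0^1\Phi(2^{-n}t)\,dt. \tag{3.1}$$

*In particular, $\mu\{\omega\le\varepsilon\}\le2^{n+1}\varepsilon$ for all $\varepsilon\ge0$. If (1.2) holds, then so does (1.3), for every $N\ge1$.*

*Proof.* For $x,x'\in X$ define

$$b(x,x')=\Big\langle F\Big(\frac{x+x'}2\Big),x-x'\Big\rangle,\qquad d(x)=\mu\{x'\mid b(x,x')\ge0\}. \tag{3.2}$$

Since $b(x',x)=-b(x,x')$, Lemma 2.3 applies to $U=X$ and $R=\{b\ge0\}$. For $y=(x+x')/2$ we have $b(x,x')=2\langle F(y),x-y\rangle$. The map $x'\mapsto y$ multiplies volumes by $2^{-n}$. Hence

$$2^{-n}d(x)=\mu\{y\in\theta(x,0)\mid 2y-x\in X\}\le\omega(x). \tag{3.3}$$

Now (3.1) follows from Lemma 2.3, applied with $t\mapsto\Phi(2^{-n}t)$. For the remaining claims, take $S=\{\omega\le\varepsilon\}$, and take $\Phi(t)=(1-t)^N$ together with Lemma 2.2. □

**Remark 3.2.** Two special cases connect (3.1) with convex geometry.

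i) Let $n\ge2$ and $0\in\operatorname{int}X$, and let $F$ be the gradient of the gauge of $X$, which exists almost everywhere. Write $h_X$ for the support function and $S_X$ for the surface area measure. Suppose $z\in\operatorname{bd}X$ has the unique outer unit normal $u$. For $0<r\le1$, we have $rz\in\theta(x,0)$ exactly when $r\le\langle u,x\rangle/h_X(u)$. So for $x\in X$,

$$|\theta(x,0)|=H(x):=\frac1n\int_{S^{n-1}}\langle u,x\rangle_+^n\,h_X(u)^{1-n}\,dS_X(u).$$

Put $a=|\{x\in\mathbb R^n\mid H(x)\le1\}|$. Homogeneity gives $\mu\{\omega\le t\}=at$ for small $t$. The first inequality of (3.1), with $S=\{\omega\le t\}$, then gives $a\le2^n$, which is the value for a centered ball. This is the inequality of [6, Theorem 1] for the operator $\Pi_n^+$.

ii) Take $S=X$, and let $F(y)$ point into a half-space through $y$ of least measure. Then (3.1) bounds the mean half-space depth of $\mu$ below by $2^{-n-1}$. This case also follows from Stein's identity $\int\mu(2y-X)\,d\mu(y)=2^{-n}$ [14]. Bounds of the form $e^{-cn}$ for all log-concave measures are given in [4].

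Small volume yields a point with small dual gap, by the accuracy-certificate argument of [10].

**Corollary 3.3.** *Let $F$ be continuous and monotone, and assume (1.2). Put*

$$\Delta=\max_{x,x',y\in X}\langle F(y),x-x'\rangle,\qquad\gamma_N=-\min_XG_N.$$

*The sampled values $F(y_i)$ determine a convex combination $\hat x$ of the $y_i$ with $G(\hat x)\le\gamma_N$. Moreover, $\mathbb E\gamma_N\le2\Delta(N+1)^{-1/n}$.*

*Proof.* By the minimax theorem, there are convex weights $\lambda_i$ with $\sum_i\lambda_i\langle F(y_i),y_i-x\rangle\le\gamma_N$ for all $x\in X$. For $\hat x=\sum_i\lambda_iy_i$, monotonicity gives $0\le G(\hat x)\le\gamma_N$. Also $\gamma_N\le\Delta$. If $z$ minimizes $G_N$ over $X$, then $z+(\gamma_N/\Delta)(X-z)\subseteq X_N$. Thus $\gamma_N\le\Delta\,\mu(X_N)^{1/n}$. Apply Jensen's inequality and (1.3). □

Next we compare uniform sampling with other choices made in advance.

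**Proposition 3.4.** *For each $X$ there is a sequence $\eta_N\to0$ with the following property. Whatever the joint law of $y_1,\dots,y_N\in X$, there is $c\in X$ such that the mapping $F(y)=y-c$ satisfies*

$$\mathbb E\,\mu(X_N)\ge(1-2\eta_N)\,2^{n-1}/N .$$

*Proof.* Fix $Y=\{y_1,\dots,y_N\}$ and write $X_N(c)$ for the set belonging to $c$. For $z\in X$ let $r(z)=\operatorname{dist}(z,Y\cup\operatorname{bd}X)$ and $u(z)=\mu(z+r(z)\mathbb B)$. If $\|h\|\le r(z)$, then $c=z-h$ and $x=z+h$ lie in $X$, and

$$\langle y-c,x-y\rangle=\|h\|^2-\|y-z\|^2\le0,\quad\forall y\in Y.$$

The map $(z,h)\mapsto(c,x)$ has Jacobian $2^n$, so $\int\mu(X_N(c))\,d\mu(c)\ge2^n\int u\,d\mu$.

Define $r_N$ by $|r_N\mathbb B|=|X|/N$, and let $\eta_N$ be the measure of the points of $X$ within distance $r_N$ of $\operatorname{bd}X$. For $t\le1/N$, the set $\{u\le t\}$ is covered by this layer and $N$ balls of volume $t|X|$. Therefore

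$$\int u\,d\mu\ge\int_0^{1/N}(1-Nt-\eta_N)\,dt=\frac{1-2\eta_N}{2N}.$$

Take the expectation over $Y$ and exchange it with the integral over $c$. □

### 3.2 The equality case

For $y\in\operatorname{int}X$ and $e\ne0$, let $\rho(y,e)=\max\{t\mid y+te\in X\}$. This function is continuous. For distinct $x,x'\in\operatorname{int}X$ write

$$x\succ x'\quad\Longleftrightarrow\quad\rho(x,x-x')<\rho(x',x'-x).$$

Thus $x\succ x'$ means that, along the line joining the two points, $x$ is the closer one to the boundary.

**Lemma 3.5.** *If there are no points with $x_1\succ x_2\succ x_3\succ x_1$, then $X$ is an ellipsoid.*

*Proof.* We may assume $n\ge2$ and $0\in\operatorname{int}X$. Call $p\in\operatorname{bd}X$ *smooth* if it has a unique supporting hyperplane $H_p$. The gauge $g$ of $X$ is differentiable at smooth points, and these are dense in $\operatorname{bd}X$ [12, Theorems 25.1 and 25.5].

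For smooth $p$, let $A_p$ be an affine function that vanishes on $H_p$ and is positive on $\operatorname{int}X$. It is unique up to a positive factor. For smooth $p,q$, each of the equations $A_p(q)=0$ and $A_q(p)=0$ is equivalent to $H_p=H_q$.

*Step 1.* For smooth $p_1,p_2,p_3$ and $A_i=A_{p_i}$, we claim that

$$A_1(p_2)A_2(p_3)A_3(p_1)=A_2(p_1)A_3(p_2)A_1(p_3). \tag{3.4}$$

If two of the hyperplanes coincide, both sides vanish. Otherwise all six factors are positive. Normalize $A_i(0)=1$, so that

$$g(z)=1-A_i(z)+o(\|z-p_i\|)\quad\text{as }z\to p_i .$$

Fix $c_1,c_2,c_3>0$ and let $x_i=(1-\varepsilon c_i)p_i$. For fixed $r>0$ and $i\ne j$,

$$g\big(x_i+r\varepsilon(x_i-x_j)\big)=1-\varepsilon\big(c_i-rA_i(p_j)\big)+o(\varepsilon)\quad\text{as }\varepsilon\downarrow0 .$$

Hence $\rho(x_i,x_i-x_j)/\varepsilon\to c_i/A_i(p_j)$. So $x_i\succ x_j$ for small $\varepsilon$ whenever

$$r_{ij}:=\frac{c_iA_j(p_i)}{c_jA_i(p_j)}<1 .$$

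The product $\pi=r_{12}r_{23}r_{31}$ is the right side of (3.4) divided by the left side. We can choose the $c_i$ so that $r_{12}=r_{23}=r_{31}=\pi^{1/3}$. The hypothesis then forces $\pi\ge1$. Exchanging $p_2$ and $p_3$ gives $\pi\le1$, which proves (3.4).

*Step 2.* Call smooth points $p,q$ *matched* if $A_p(q)=A_q(p)$. By (3.4), if $z$ is matched with both $p$ and $q$, and $H_z\notin\{H_p,H_q\}$, then $p$ and $q$ are matched.

Since $X$ is bounded and $n\ge2$, two supporting hyperplanes cannot cover its boundary. So there are smooth points $z_1,z_2,z_3$ with distinct hyperplanes. Rescale $A_{z_2}$ and $A_{z_3}$ so that $z_2,z_3$ are matched with $z_1$, and hence with each other.

For any other smooth $p$, choose $i$ with $H_{z_i}\ne H_p$, and rescale $A_p$ to match $p$ with $z_i$. Then $p$ is matched with all three $z_j$. Given two smooth points, some $H_{z_i}$ differs from both of their hyperplanes. Consequently all pairs of smooth points are now matched.

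*Step 3.* Choose affinely independent smooth points $q_0,\dots,q_n$, with barycentric coordinates $\beta_0,\dots,\beta_n$, and put

$$B(z,z')=\sum_{i,j}\beta_i(z)\beta_j(z')A_{q_i}(q_j).$$

This function is affine in each argument. For smooth $p$,

$$A_p(z)=\sum_i\beta_i(z)A_p(q_i)=\sum_i\beta_i(z)A_{q_i}(p)=B(z,p).$$

By density, $B(p,p)=0$ and $B(z,p)\ge0$ for all $p\in\operatorname{bd}X$ and $z\in X$. An interior point $z$ is a proper convex combination of a smooth point and another boundary point, so $B(z,z)>0$.

On any line through $0$, the polynomial $B(z,z)$ has degree at most two, vanishes at the endpoints of the chord of $X$, and is positive between them. It is therefore strictly concave on that line and negative outside the chord. Thus its quadratic part is negative definite, and $X=\{z\mid B(z,z)\ge0\}$ is an ellipsoid. □

**Theorem 3.6.** *Assume (1.2) and let $N\ge2$. Equality holds in (1.3) if and only if there are $c\in\mathbb R^n$, a symmetric positive definite matrix $Q$, and a positive function $\lambda$ such that*

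$$X=\{x\mid\langle Q(x-c),x-c\rangle\le1\},\qquad F(y)=\lambda(y)Q(y-c)\ \text{ almost everywhere}. \tag{3.5}$$

*Under (3.5), equality holds for $N=1$ as well.*

*Proof.* Assume (3.5), and let $\|\cdot\|_Q$ be the norm defined by $Q$. Up to a null set, $\theta(x,0)$ is the $Q$-ball with diameter $[c,x]$, which lies in $X$. Hence $\omega(x)=2^{-n}\|x-c\|_Q^n$. This is uniformly distributed on $[0,2^{-n}]$, so Lemma 2.2 gives equality for every $N$.

Conversely, suppose equality holds, and let $b,d$ be as in (3.2). Then

$$\int(1-\omega)^Nd\mu=\int(1-2^{-n}d)^Nd\mu=\int_0^1(1-2^{-n}t)^Ndt. \tag{3.6}$$

The first equality forces equality in (3.3) for almost every $x$. By Fubini's theorem, for almost every $y\in\operatorname{int}X$ we have $\langle F(y),x-y\rangle<0$ for almost all $x$ in the open set $\{x\in\operatorname{int}X\mid2y-x\notin X\}$. The weak inequality then holds on all of this set. If $\rho(y,e)<t<\rho(y,-e)$, the point $x=y-te$ belongs to it. So for almost every $y$ and all $e\ne0$,

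$$\rho(y,e)<\rho(y,-e)\ \Longrightarrow\ \langle F(y),e\rangle\ge0. \tag{3.7}$$

For $y=(x+x')/2$ and $e=x-x'$, the premise of (3.7) is precisely $x\succ x'$. Also $b\ne0$ almost everywhere, by (1.2). Hence, for almost every pair,

$$x\succ x'\ \Longrightarrow\ b(x,x')>0. \tag{3.8}$$

Now write $1-2^{-n}d=(1-2^{-n})+2^{-n}(1-d)$ and expand the second equality of (3.6). All coefficients are positive, and Lemma 2.3 gives $\int(1-d)^jd\mu\le1/(j+1)$ for each $j$. As $N\ge2$, we conclude that $\int(1-d)^2d\mu=1/3$.

For independent uniform points $x_1,x_2,x_3$, consider the events

$$\{b(x_i,x_j)<0\text{ for both }j\ne i\},\qquad i=1,2,3.$$

They are disjoint and each has probability $1/3$, so one of them occurs almost surely. Hence $b(x_1,x_2)$, $b(x_2,x_3)$ and $b(x_3,x_1)$ are almost never all positive. By (3.8), the triples with $x_1\succ x_2\succ x_3\succ x_1$ form a null set. This set is open, so it is empty.

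Lemma 3.5 shows that $X$ has the form in (3.5). For this ellipsoid,

$$\rho(y,e)-\rho(y,-e)=-\frac{2\langle Q(y-c),e\rangle}{\langle Qe,e\rangle}.$$

By (3.7), $\langle Q(y-c),e\rangle>0$ implies $\langle F(y),e\rangle\ge0$. Thus $F(y)$ is a nonnegative multiple of $Q(y-c)$ almost everywhere, and the multiple is positive by (1.2). □

## 4 Solution Properties

In this section $F$ is continuous and $X^*=\{x^*\}$. Every zero of $F$ is a solution, so (1.2) holds. The extremal problems (3.5) have a solution in the interior of $X$. We now show that active constraints lower the constant. The tool is a local version of the midpoint argument.

**Lemma 4.1.** *Let $F$ be continuous with $X^*=\{x^*\}$.*

(i) *Let $U$ be a compact neighborhood of $x^*$ in $X$. Let $p:U\times U\to X$ be continuous, and suppose that each map $p(x,\cdot)$ multiplies volumes by $\kappa\in(0,1]$. Suppose also that, for all $x,x'\in U$, the points $p=p(x,x')$ and $p'=p(x',x)$ satisfy*

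$$\langle F(p),x+x'-p-p'\rangle+\langle F(p')-F(p),x'-p'\rangle\ge0. \tag{4.1}$$

*Then $\limsup_N NV_N\le1/\kappa$.*

(ii) *Let $f$ be continuous and convex on $X$ with unique minimizer $x^*$. Put $v(x)=\mu\{f\le f(x)\}$ and let $\gamma>0$. If $\omega\le\gamma v$ near $x^*$, then $\liminf_NNV_N\ge1/\gamma$. If $\omega\ge\gamma v$ near $x^*$, then $\limsup_NNV_N\le1/\gamma$.*

*Proof.* If $x\ne x^*$, there is $z\in X$ with $\langle F(x),x-z\rangle>0$. Then $\langle F(y),x-y\rangle>0$ for some $y\in(x,z)$, and this inequality persists for nearby pairs $(x,y)$. By compactness, $\omega$ is bounded away from zero outside any neighborhood $U$ of $x^*$. Lemma 2.2 gives

$$V_N=\int_U(1-\omega)^Nd\mu+o(1/N). \tag{4.2}$$

(i) The left side of (4.1) equals $\langle F(p),x-p\rangle+\langle F(p'),x'-p'\rangle$, so one of these two terms is nonnegative. Lemma 2.3 thus applies to $R=\{(x,x')\mid p(x,x')\in\theta(x,0)\}$, and $\omega\ge\kappa d$ on $U$. The integral in (4.2) is therefore at most $\int_0^1(1-\kappa t)^Ndt\le1/(\kappa(N+1))$.

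(ii) The sets $\{f=t\}$ are null, so $v$ is continuous and uniformly distributed on $[0,1]$. The sets $\{v\le t_0\}$ are neighborhoods of $x^*$ that shrink to it as $t_0\downarrow0$. Use one of them in (4.2), and note that $N\int_0^{t_0}(1-\gamma t)^Ndt\to1/\gamma$ for small fixed $t_0>0$. □

**Theorem 4.2.** *Let $F$ be Lipschitz on $X$, with $X^*=\{x^*\}$.*

(a) *If $F(x^*)\ne0$, in particular if the Slater condition holds, then $\limsup_NNV_N\le2^{n-1}$.*

(b) *If $X$ is a polytope and $k=\dim\Gamma(x^*)$, then $\limsup_NNV_N\le2^k$.*

(c) *If $X$ is a polytope, $F$ is pseudo-monotone and the MPS property holds, then $NV_N\to1$.*

*Proof.* Translate so that $x^*=0$. Let $L$ be a Lipschitz constant of $F$, and put $\ell=\langle F(0),\cdot\rangle$, so that $\ell\ge0$ on $X$. Fix $\eta\in(0,1)$.

(a) Choose $e\in\operatorname{int}X$; then $\ell(e)>0$. Near $0$, the set $X$ consists of the points

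$$x=u+(\varphi(u)+s)e,\qquad u\perp e,\quad s\ge0,$$

where $\varphi$ is convex and continuous with $\varphi(0)=0$. For two such points $x,x'$, put $\bar u=(u+u')/2$ and

$$p(x,x')=\bar u+\big(\varphi(\bar u)+(1-\eta)s'\big)e.$$

This point lies in $X$ when $x,x'$ are near $0$. The coordinates $(u,s)$ preserve volume up to a constant factor, so $p(x,\cdot)$ multiplies volumes by $\kappa=2^{1-n}(1-\eta)$. Moreover,

$$x+x'-p-p'=\big[\varphi(u)+\varphi(u')-2\varphi(\bar u)+\eta(s+s')\big]e,\qquad p-p'=(1-\eta)(s'-s)e .$$

Near $0$ we have $\langle F(p),e\rangle\ge\ell(e)/2$. By convexity of $\varphi$, the left side of (4.1) is then at least

$$(s+s')\big(\tfrac12\eta\,\ell(e)-L\|e\|\,\|x'-p'\|\big).$$

This is nonnegative on a small enough neighborhood. Apply Lemma 4.1(i) and let $\eta\downarrow0$.

(b) Near $0$, the polytope $X$ agrees with the cone

$$T=T_X(0)=\{x\mid\langle a_i,x\rangle\ge0,\ i=1,\dots,m\}.$$

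The face $C=T\cap\{\ell=0\}$ is generated by $\Gamma(0)$, so its span $E$ has dimension $k$. Write $x=u+s$ with $u\in E$ and $s\in E^\perp$; then $\ell(x)=\ell(s)$. Each of the finitely many generators of $T$ either lies in $E$ or has $\ell>0$. Hence there is $c_1>0$ with

$$\|s\|\le c_1\ell(x),\quad\forall x\in T. \tag{4.3}$$

Fix $e\in\operatorname{ri}C$. For each $i$, either $a_i\perp E$ or $\langle a_i,e\rangle>0$. Choose $c_2>0$ such that $c_2\langle a_i,e\rangle\ge c_1\|a_i\|$ for all indices of the second kind. For $x=u+s$ and $x'=u'+s'$ in $T$, put $\sigma=\ell(x)+\ell(x')$ and

$$p(x,x')=\frac{u+u'}2+(1-\eta)s'+c_2\sigma e .$$

We check that $p\in T$. If $a_i\perp E$, then $\langle a_i,p\rangle=(1-\eta)\langle a_i,x'\rangle\ge0$. For the other indices, (4.3) shows that $p$ differs from $\frac12(x+x')+c_2\sigma e$ by a vector of norm at most $c_1\sigma$. So $\langle a_i,p\rangle\ge0$ by the choice of $c_2$.

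Since $p$ is linear in $(x,x')$, it maps $U\times U$ into $X$ for $U=X\cap r\mathbb B$ and small $r$. The map $p(x,\cdot)$ is affine and block triangular with respect to $E\oplus E^\perp$, with determinant $\kappa=2^{-k}(1-\eta)^{n-k}$. Finally,

$$x+x'-p-p'=\eta(s+s')-2c_2\sigma e,\qquad p-p'=(1-\eta)(s'-s).$$

Both vectors have norm $O(\sigma)$ by (4.3), and $\ell$ takes the value $\eta\sigma$ on the first. The vectors $p$ and $x'-p'$ have norm $O(r)$. The left side of (4.1) therefore equals

$$\eta\sigma+\langle F(p)-F(0),x+x'-p-p'\rangle+\langle F(p')-F(p),x'-p'\rangle\ \ge\ (\eta-c_3r)\sigma,$$

with $c_3$ independent of $r$, $x$ and $x'$. Take $r$ small, apply Lemma 4.1(i), and let $\eta\downarrow0$.

(c) Here $k=0$, so (b) gives the upper bound, and (4.3) reads $\|x\|\le c_1\ell(x)$. If $y\in\theta(x,0)$, pseudo-monotonicity gives $\langle F(x),x-y\rangle\ge0$. Hence

$$\ell(y)-\ell(x)\le c_1L\|x\|\,\big(\ell(x)+\ell(y)\big).$$

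For $x$ near $0$ it follows that $\theta(x,0)\subseteq\{\ell\le(1+\eta)\ell(x)\}$. As $X$ is convex and contains $0$, we get

$$\omega(x)\le(1+\eta)^n\mu\{\ell\le\ell(x)\}.$$

Apply Lemma 4.1(ii) with $f=\ell$ and let $\eta\downarrow0$. □

The constants are attained by positive definite affine problems.

**Example 4.3.** Let $0\le k\le n$ and

$$X=[-1,1]^k\times[0,1]^{n-k},\qquad F(u,s)=(Mu,\ \mathbf 1+s),$$

where $M-I$ is skew-symmetric and $\mathbf 1$ is the vector of ones. Then $X^*=\{0\}$ and $\dim\Gamma(0)=k$. Put $f(u,s)=\langle\mathbf 1,s\rangle+\frac14\|M^\top u\|^2$. For $x=(u,s)$ and $y=(u',s')$,

$$\langle F(y),x-y\rangle=f(x)-\|u'-\tfrac12M^\top u\|^2-\langle\mathbf 1,s'\rangle+\langle s',s-s'\rangle .$$

The last term lies between $-\|s'\|\langle\mathbf 1,s'\rangle$ and $\|s\|\langle\mathbf 1,s'\rangle$. Given $\eta\in(0,1)$ and $x$ near $0$, the set $\theta(x,0)$ therefore lies between the two sets

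$$\big\{y\in X\ \big|\ \|u'-\tfrac12M^\top u\|^2+(1\pm\eta)\langle\mathbf 1,s'\rangle\le f(x)\big\}.$$

By an affine change of variables, their measures are $(1\pm\eta)^{k-n}\,2^{-k}(\det M)\,\mu\{f\le f(x)\}$. Lemma 4.1(ii) yields

$$NV_N\to2^k/\det M .$$

Taking $M=I$ shows that Theorem 4.2(b) is sharp for every $k$. The case $k=n-1$ shows that (a) is sharp.

For gradient mappings we obtain a converse of Theorem 4.2(c). It adds a sampling property to the equivalences of [18].

**Theorem 4.4.** *Let $X$ be a polytope, and let $F=\nabla f$ be Lipschitz and strongly monotone on $X$. If the Slater condition holds, then the following are equivalent:*

(a) *$X^*$ is weakly sharp;*

(b) *the MPS property holds;*

(c) *$G$ has a global error bound on $X$;*

(d) *$\{X,\operatorname{lev}_{\le0}G\}$ is linearly regular over $X$;*

(e) *$NV_N\to1$.*

*When they fail, $\liminf_NNV_N>1$.*

*Proof.* The solution is unique; assume $x^*=0$ and $f(0)=0$. By strong monotonicity, $y=0$ is the only maximizer in the definition of $G(0)$. Danskin's formula (see [18, Corollary 3.8]) gives $\partial G(0)=\{F(0)\}$, so $G$ is differentiable at $0$. Thus (a)–(d) are equivalent by Lemma 2.1, and (b) implies (e) by Theorem 4.2(c).

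Suppose (b) fails. Keep the notation $\ell,T,C,L$ from the proof of Theorem 4.2, and let $\nu\le L$ be the modulus of strong monotonicity. For $x\ne0$ near $0$, put $t=f(x)$ and $K_t=\{y\in X\mid f(y)\le t\}$. Strong convexity of $f$ gives

$$y\in\theta(x,0)\ \Longrightarrow\ f(y)\le t-\tfrac\nu2\|x-y\|^2. \tag{4.4}$$

So $\theta(x,0)\subseteq K_t$. We show that it misses a fixed fraction of $K_t$.

Since (b) fails, $C$ contains a unit vector $z$, and $f(\tau z)\le L\tau^2/2$ for small $\tau>0$. Hence $D:=\operatorname{diam}K_{t/2}\ge\sqrt{t/L}$ for small $t$. Choose $a\in K_{t/2}$ with $\|a-x\|\ge D/2$, and let

$$W=a+\tfrac14(K_{t/2}-a)\subseteq K_{t/2}.$$

Then $\operatorname{dist}(x,W)\ge D/4$. Since $\frac12K_t\subseteq K_{t/2}$, we also have $\mu(W)\ge8^{-n}\mu(K_t)$.

The Slater condition gives $F(0)\ne0$, so there is $e\in T$ with $\ell(e)=1$. For small $t$, the set $K_t+[0,2t]e$ lies in $X$, and $\frac12\le\langle F,e\rangle\le2$ on it. Measure length along lines parallel to $e$ in units of $e$. Each such line meets $K_t$, and hence $W$, in length at most $2t$.

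Put $\gamma=\nu/(50L)$ and take $y\in W$. On $[0,2t]$, the function $\tau\mapsto f(y+\tau e)$ increases from at most $t/2$ to at least $t$, with slope at most $2$. So its values lie in $((1-\gamma)t,t]$ on an interval of length at least $\gamma t/2$. For small $t$, the corresponding points have distance at least

$$D/4-2t\|e\|\ge\tfrac15\sqrt{t/L}$$

from $x$. By (4.4) they belong to $K_t\setminus\theta(x,0)$. Integrating over all lines parallel to $e$ that meet $W$, we obtain

$$\mu\big(K_t\setminus\theta(x,0)\big)\ge\tfrac\gamma4\,\mu(W)\ge\tfrac\gamma4\,8^{-n}\mu(K_t).$$

Thus $\omega(x)\le(1-8^{-n}\gamma/4)\,\mu\{f\le f(x)\}$ near $0$. Lemma 4.1(ii) gives $\liminf_NNV_N>1$. □

**Remark 4.5.** Neither the gradient assumption nor the Slater condition can be removed from Theorem 4.4. In Example 4.3 with $n=3$, $k=2$ and $\det M=4$, the Slater condition holds and $NV_N\to1$, but the MPS property fails. For $X=[0,1]$ and $F(y)=y$, we have $V_N=1/(N+1)$, but the solution is not weakly sharp.

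## 5 Conclusion

On a convex body, the sets $\theta(x,0)$ obey a sharp integral volume bound for every Borel mapping. For mappings that are nonzero almost everywhere, this gives the exact worst-case expected volume left by $N$ uniform tests of the dual gap function. For $N\ge2$, only ellipsoids attain it. For Lipschitz problems on polytopes with a unique solution, $\dim\Gamma(x^*)$ replaces $n$ in the asymptotic bound. Under the hypotheses of Theorem 4.4, the limit $NV_N\to1$ characterizes weak sharpness and linear regularity. The results of Section 4 use uniqueness of the solution, and we leave open their extension to larger solution sets.
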